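# The Essential Spectral Radius and Exact Convergence Rates of Gibbs Samplers for Bayesian General Linear Mixed Models with Proper Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-block Gibbs sampler for the Bayesian general linear mixed model. The regression coefficients have a normal prior, and the precisions have independent proper priors satisfying mild smoothness and tail conditions. For arbitrary designs, we identify the essential spectral radius of the sampler as the largest norm in a finite family of scale-invariant chains. This number is the optimal geometric drift constant and a lower bound on the convergence rate. Under conjugate priors it always lies strictly between 0 and 1. Under half-Cauchy and related priors on the random-effect standard deviations it is an explicit ratio of gamma functions, provided no factor has a zero design matrix and some factor has at least two levels. That ratio is the exact convergence rate in all sufficiently large samples, for a fixed number of nonzero effects, a gamma prior on the error precision, and an asymptotically full-rank design with orthogonal factors of at least two levels each.

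*Key words and phrases.* Convergence rate; Essential spectrum; Geometric drift condition; Half-Cauchy prior; Markov chain; Variance components

## 1 Introduction

Posterior distributions in Bayesian linear mixed models are routinely explored with a two-block Gibbs sampler. Román and Hobert (2015) gave sufficient conditions for its geometric ergodicity under proper conjugate priors. Their theorem leaves open both the best constant that a drift argument can achieve and the rate at which the chain actually converges. We determine the first for every design, and the second in a class of large-sample problems.

The model is

$$Y\mid\beta,u,\lambda\sim \mathrm N_N\Big(X\beta+\sum_{i=1}^rZ_iu_i,\ \lambda_0^{-1}I\Big),\qquad \beta\sim \mathrm N_p(\mu_\beta,\Sigma_\beta),\qquad u_i\mid\lambda\sim \mathrm N_{q_i}(0,\lambda_i^{-1}I),$$

where $r\ge1$, $\Sigma_\beta$ is positive definite, and $\beta,u_1,\dots,u_r$ are independent given $\lambda=(\lambda_0,\dots,\lambda_r)$. Write $\theta=(\beta,u)$, $Z=(Z_1\cdots Z_r)$, $W=(X\ Z)$ and $q=q_1+\dots+q_r$. We treat the error as factor $0$ by setting $Z_0=I_N$ and $q_0=N$. The precisions are a priori independent, and we assume the following throughout.

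**(A1)** The prior density $w_i$ of $t_i=\log\lambda_i$ is positive and continuously differentiable, and the following limits exist in $[0,\infty]$:
$$a_i=\lim_{t\to-\infty}(\log w_i)'(t),\qquad c_i=-\lim_{t\to\infty}(\log w_i)'(t).$$

**(A2)** Either $c_0=\infty$, or the observed response $y$ is not in the column space of $W$.

A $\mathrm{Gamma}(a_i,b_i)$ prior on $\lambda_i$ has indices $a_i$ and $c_i=\infty$. The same holds for a finite mixture of gammas, with $a_i$ the smallest shape. A half-$t$ prior with $\nu$ degrees of freedom on $\sigma_i=\lambda_i^{-1/2}$ (Gelman, 2006) has $a_i=\nu/2$ and $c_i=1/2$. Half-normal and exponential priors on $\sigma_i$ have $a_i=\infty$ and $c_i=1/2$.

The posterior $\pi$ is proper, because the likelihood is at most $\lambda_0^{N/2}\exp(-\lambda_0\min_\theta\|y-W\theta\|^2/2)$. The sampler draws $\lambda^{(n+1)}$ exactly from $\pi(\lambda\mid\theta^{(n)})$ and then $\theta^{(n+1)}$ from $\pi(\theta\mid\lambda^{(n+1)})$. We let $\theta$ range over the open set $\Theta$ on which $u_i\neq0$ for each $i\ge1$ with $c_i<\infty$. Under gamma priors, $\Theta=\mathbb R^{p+q}$.

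The *convergence rate* $\rho$ is the infimum of those $\zeta$ for which the total variation distance to $\pi$ after $n$ steps is at most $M(\theta^{(0)})\zeta^n$, for some finite function $M$. Geometric ergodicity means that $\rho<1$. A *geometric drift condition with constant $\zeta$* is an inequality

$$E\big[V(\theta^{(1)})\mid\theta^{(0)}=\theta\big]\le\zeta V(\theta)+L\qquad(\theta\in\Theta),\tag{1}$$

where $L<\infty$ and $V:\Theta\to[1,\infty)$ has relatively compact sublevel sets. Let $K$ be the Markov operator of the $\lambda$-chain on $L^2(\pi)$. Its *essential spectral radius* $\rho_{\rm ess}$ is its distance from the compact operators.

Our results involve the function

$$G(x,z)=\frac{\Gamma\big(\frac{x+z}2\big)^2}{\Gamma(x)\Gamma(z)}\qquad(x,z>0),$$

with $G(x,z)=0$ for $z\le0$. By strict log-convexity of $\Gamma$, we have $G(x,z)<1$ unless $x=z$. For nonempty $S\subset\{0,\dots,r\}$, put

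$$\mathcal L_S=\Big\{(v_i)_{i\in S}:\sum_{i\in S}Z_iv_i=0\Big\},\qquad k_S=\dim\mathcal L_S,\qquad \alpha_S=\sum_{i\in S}\Big(a_i+\frac{q_i}2\Big).$$

Call $S$ *admissible* if $\alpha_S<\infty$ and no block $v_i$ vanishes identically on $\mathcal L_S$. Call it *isotropic* if, in addition, every $\|v_i\|$ is a constant multiple of $\|v\|$ on $\mathcal L_S$. An admissible set is automatically isotropic when $|S|=1$ or $k_S=1$. In Section 2 we attach to each admissible $S$ a scale-invariant Gibbs sampler, which depends only on $(Z_i,a_i)_{i\in S}$. Its operator norm is denoted by $\rho_S$. Here is our main result.

**Proposition 1.** *Assume (A1) and (A2), and let $X$ and $Z$ be arbitrary. Define*

$$\rho_*=\max\Big\{\max_{S\ \mathrm{admissible}}\rho_S,\ \ \max_{1\le i\le r}G\Big(\frac{q_i}2,\frac{q_i}2-c_i\Big)\Big\}.$$

1. *$\rho_{\rm ess}=\rho_*$.*
2. *Either $\rho=\rho_*$, or $\rho\in(\rho_*,1)$ and $\rho$ is an isolated eigenvalue of $K$ of finite multiplicity.*
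3. *A drift condition (1) holds for every $\zeta>\rho_*$, and for no $\zeta<\rho_*$.*

Note that $\rho_*$ involves neither $y$ nor $X$, and that it depends on the prior only through the indices $a_i$ and $c_i$. The next result evaluates $\rho_S$.

**Proposition 2.** *If $S$ is admissible, then $0<\rho_S\le G(k_S/2,\alpha_S)$, with equality on the right when $S$ is isotropic. Also, $\rho_S\le G(q_i/2,\,a_i+q_i/2)$ for every $i\in S$.*

Román and Hobert (2015) assume gamma priors, $\operatorname{rank}(X)=p$, $a_0>\frac12(\operatorname{rank}(Z)-N+2)$ and $\min_{i\ge1}(a_i+q_i/2)>\frac12(q-\operatorname{rank}(Z))+1$. In their setting we obtain the following.

**Corollary 1.** *Under gamma priors, for all designs, data and hyper-parameters,*

$$0<\rho_*\le\max_{1\le i\le r}G\Big(\frac{q_i}2,a_i+\frac{q_i}2\Big)<1.$$

*Hence the sampler is always geometrically ergodic, and $K$ is never compact. In the one-way model with $q$ nonempty groups, $\rho_*\le G\big(\frac q2,a_0+a_1+\frac{N+q}2\big)$, with equality for balanced data.*

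For example, take ten groups of five observations and $a_0=a_1=1$. The drift constant of Román and Hobert (2015) exceeds $0.2$, whereas the optimal one is about $1.1\times10^{-5}$.

The picture is very different for priors that give $\sigma_i$ a positive density at zero. Put $\bar q=\max_{i\ge1}q_i$ and

$$\bar G=G\Big(\frac{\bar q}2,\frac{\bar q-1}2\Big)=\frac{\Gamma(\bar q/2-1/4)^2}{\Gamma(\bar q/2)\,\Gamma(\bar q/2-1/2)}.$$

**Corollary 2.** *Assume (A1) and (A2). Suppose that each of $\sigma_1,\dots,\sigma_r$ has a half-$t$ (with $\nu\ge1$), half-normal or exponential prior. If $\bar q\ge2$ and no $Z_i$ is zero, then $\rho_*=\bar G$.*

We have $\bar G\approx0.985$ when $\bar q=10$, and $1-\bar G\sim1/(8\bar q)$ as $\bar q\to\infty$. No data set can produce a faster rate. Our last result shows that this bound is often attained. Let $P_X$ be the orthogonal projection onto the column space of $X$.

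**Proposition 3.** *Fix $p$, integers $q_1,\dots,q_r\ge2$, a normal prior for $\beta$, a gamma prior for $\lambda_0$, and priors for $\sigma_1,\dots,\sigma_r$ as in Corollary 2. Consider data sets with $N\to\infty$ such that*

1. *$W^TW/N$ has a positive definite limit, and $Z_i^T(I-P_X)Z_j/N\to0$ for $1\le i<j\le r$;*
2. *the least squares estimate $\hat\theta$ has a limit in which every block $u_i$ is nonzero, and $\|y-W\hat\theta\|^2/N$ has a finite positive limit.*

*Then $\rho=\bar G$ for all sufficiently large $N$.*

The orthogonality requirement is vacuous when $r=1$. Given condition 1, condition 2 holds almost surely for data generated from the model. The proposition covers, for instance, a replicated one-way layout with at least three groups and sum-to-zero effects written in orthonormal contrasts. It does not cover an intercept together with unconstrained group effects, since $W$ is then rank deficient. In general we do not decide which alternative in part 2 of Proposition 1 occurs, and for non-isotropic $S$ we have no closed form for $\rho_S$.

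We now relate these results to earlier work. Abrahamsen and Hobert (2017) removed the rank condition on $X$ and weakened the shape conditions, using the fractional-power drift functions of Román and Hobert (2012). De la Cruz and Humeniy (2026) allow heavy-tailed random effects and impose a random-effect shape condition only on factors that contribute to the rank deficiency of $Z$. All of these papers give sufficient conditions and upper bounds on drift constants. For conjugate priors, Jin and Hobert (2022) exhibit sequences of mixed models whose rates tend to zero. Davis and Hobert (2021) obtain a trace-class operator in a simpler model with known error variance. We know of no earlier determination of $\rho_{\rm ess}$ or $\rho$ for the present sampler.

Several of our ideas come from elsewhere. The link between drift conditions and the essential spectral radius is due to Wu (2004); see also Hervé and Ledoux (2014). Random-walk behavior of Gibbs samplers in the tails was studied by Papaspiliopoulos and Roberts (2008), and slow mixing near $\sigma_i=0$ is discussed by Gelman et al. (2008). Locating an essential spectrum through localization and limits at infinity is a standard method for Schrödinger operators (Cycon et al., 1987; Last and Simon, 2006).

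Section 2 defines the sampler and its limit chains. Section 3 proves Propositions 1 and 2 and the corollaries, and Section 4 proves Proposition 3. Supporting arguments are collected in two appendices.

## 2 The Gibbs Sampler and Its Limit Chains

We identify $\lambda$ with $t=(t_0,\dots,t_r)\in\mathbb R^{r+1}$. Put $v_0=y-W\theta$, $v_i=u_i$ for $i\ge1$, and $R_i=\|v_i\|^2/2$. Given $\theta$, the $t_i$ are independent with densities

$$h_i(t\mid R_i)\propto w_i(t)\exp(q_it/2-R_ie^t).\tag{2}$$

Let $\tilde y=y-X\mu_\beta$ and $\Xi=X\Sigma_\beta X^T+\sum_{i=0}^r\lambda_i^{-1}Z_iZ_i^T$. For $S\subset\{0,\dots,r\}$, let $B_S=(\lambda_i^{-1/2}Z_i)_{i\in S}$. Gaussian conditioning gives

$$(\lambda_i^{1/2}v_i)_{i\in S}\mid\lambda\ \sim\ \mathrm N\big(B_S^T\Xi^{-1}\tilde y,\ I-B_S^T\Xi^{-1}B_S\big).\tag{3}$$

The squared norm of the mean in (3) is at most $\tilde y^T\Xi^{-1}\tilde y\le\lambda_0\|\tilde y\|^2$. For $i\ge1$ we have $\Xi\succeq\lambda_0^{-1}I+\lambda_i^{-1}Z_iZ_i^T$, so the Woodbury identity yields, with $\|\cdot\|$ the operator norm,

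$$(\lambda_i+\lambda_0\|Z_i\|^2)^{-1}I\preceq\operatorname{Var}(u_i\mid\lambda)\preceq\lambda_i^{-1}I.\tag{4}$$

Let $Jf(\theta)=E[f(\lambda)\mid\theta]$. Then $K=J^*J$, and $P=JJ^*$ is the operator of the $\theta$-chain (Liu et al., 1994). Both are positive contractions, and they have the same nonzero spectrum, with multiplicities. In particular, they have the same essential spectral radius.

We repeatedly use the *Schur test*. If $T$ is a nonnegative kernel that is symmetric with respect to the underlying measure, and $TV\le\zeta V$ for a finite function $V>0$, then $\|T\|\le\zeta$. This follows by integrating
$$2|f(x)f(x')|\le f(x)^2\frac{V(x')}{V(x)}+f(x')^2\frac{V(x)}{V(x')}.$$

We next define the limit chains. Take a set $S$, numbers $\alpha_i\in(0,\infty)$ for $i\in S$, and a subspace $\mathcal L\subset\bigoplus_{i\in S}\mathbb R^{q_i}$ on which no block vanishes identically. On $\mathbb R^S\times\mathcal L$, consider the measure

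$$m(ds,dv)=\prod_{i\in S}\exp\big(\alpha_is_i-e^{s_i}\|v_i\|^2/2\big)\,ds\,dv.$$

Both of its marginals are $\sigma$-finite. Given $s$, the vector $v$ is centered normal on $\mathcal L$. Given $v$, the $e^{s_i}$ are independent $\mathrm{Gamma}(\alpha_i,\|v_i\|^2/2)$. Let $\hat K=\hat J^*\hat J$ be the operator of the resulting $s$-chain, on $L^2$ of the $s$-marginal of $m$. We need two types.

* **Type I (large variances).** $S$ is admissible, $\mathcal L=\mathcal L_S$ and $\alpha_i=a_i+q_i/2$. We define $\rho_S=\|\hat K\|$.
* **Type II (one small variance).** $S=\{i\}$ with $i\ge1$ and $c_i<q_i/2$, $\mathcal L=\mathbb R^{q_i}$ and $\alpha_i=q_i/2-c_i$.

The proof of Proposition 2 shows that a type II chain has norm $G(q_i/2,q_i/2-c_i)$. Thus $\rho_*$ is the largest norm of a limit chain, and is zero if there is none.

The transition density of $\hat K$ is continuous and positive. Hence the restriction of $\hat K$ to a box $[-d,d]^S$ is compact. Its norm $\mu$ is an eigenvalue with a nonnegative eigenfunction $h$, and the eigenvalue equation shows that $h$ is continuous and strictly positive on the box. We extend $h$ by zero and call $(\mu,h)$ the *Perron pair* of the box. As $d\to\infty$, $\mu$ increases to $\|\hat K\|$.

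## 3 The Essential Spectral Radius

We first outline the argument. The $t$-chain cannot jump far away from the origin, so by reversibility long jumps in either direction contribute little to $\langle f,Kf\rangle$. It therefore suffices to study $K$ on large cubes. On a distant cube, some set of coordinates moves approximately as a limit chain, and the Perron eigenfunction of that chain serves as a test function for both the upper and the lower bound.

The following four lemmas are proved in Appendix B. Below, $t'$ denotes the state that follows $t$.

**Lemma 1.** *For each $i$, the conditional law (2) has the following properties.*

1. *There is a constant $C$ such that, for all $D>0$ and every value $R$ of $R_i$,*
$$\Pr(t_i<-\log(R\vee1)-C-D\mid R)\le e^{-D/8},\qquad \Pr(t_i>-\log(R\wedge1)+C+D\mid R)\le e^{-D}.$$
*Also, $\Pr(t_0>C+D\mid\theta)\le e^{-D}$ for all $\theta$.*
2. *Let $R\to\infty$ and put $\alpha=q_i/2+a_i$, or let $R\to0$ and put $\alpha=q_i/2-c_i$. The law of $R\lambda_i$ converges weakly to $\mathrm{Gamma}(\alpha,1)$ if $0<\alpha<\infty$. Otherwise it converges vaguely to zero on $(0,\infty)$.*

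**Lemma 2.** *Given $M$ and $\varepsilon>0$, there is a $D$ such that, whenever $t_0\le M$, the following holds with probability at least $1-\varepsilon$:*

$$(t_i\wedge0)-D\le t_i'\le(t_i\vee0)+D\quad\text{for all }i.\tag{5}$$

**Lemma 3.** *Let $t^{(n)}$ be states with $t_0^{(n)}\le M$, and let $x_n$ be real numbers with $t_i^{(n)}-x_n\to s_i\in\mathbb R$ for $i\in S$. Suppose that either*

* *(I) $x_n\to-\infty$ and $t_j^{(n)}-x_n\to\infty$ for all $j\notin S$, or*
* *(II) $x_n\to\infty$ and $S=\{i\}$ with $i\ge1$.*

*If $S$ carries a limit chain of the corresponding type, then the law of $t'_S-x_n$ given $t=t^{(n)}$ converges weakly to $\hat K(s,\cdot)$. Otherwise it converges vaguely to zero.*

**Lemma 4.** *Given $S$ and $\varepsilon>0$, there is an $M$ such that $H_S=\{t_0\le M,\ t_j\ge-M\text{ for all }j\notin S\}$ has the following property. If $f\in L^2(\pi)$ depends only on $t_S$, and vanishes for $t_0>0$ in case $0\in S$, then $\|1_{H_S}f\|^2\ge(1-\varepsilon)\|f\|^2$.*

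*Proof of Proposition 1.* Parts 2 and 3 are deduced from part 1 in Appendix A. That appendix also shows, independently, that $1_CK$ is compact for compact $C\subset\mathbb R^{r+1}$. We prove part 1 in three steps.

*Step 1: distant cubes.* Fix $\ell$ and $M$. Let $Q_n\subset\{t_0\le M\}$ be cubes of side $\ell$ with centers $z^{(n)}$, where $\|z^{(n)}\|\to\infty$. We claim that

$$\limsup_n\|1_{Q_n}K1_{Q_n}\|\le\rho_*.\tag{6}$$

After passing to a subsequence, one of two cases occurs. In the first, $x_n:=\min_iz_i^{(n)}\to-\infty$ and each $z_i^{(n)}-x_n$ either stays bounded or tends to infinity. We then let $S$ consist of the bounded indices. In the second, $x_n:=z_i^{(n)}\to\infty$ for some $i\ge1$, and we let $S=\{i\}$. In both cases there is a $d$ with $t_S-x_n\in[-d,d]^S$ on $Q_n$.

If $S$ carries the corresponding limit chain, let $(\mu,h)$ be the Perron pair of this box. Otherwise let $\mu=0$ and let $h$ be the indicator of the box. Put $f_n(t)=h(t_S-x_n)$.

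Every sequence of points $t^{(n)}\in Q_n$ has a subsequence to which Lemma 3 applies. Moreover, $h$ is bounded away from zero on the box, and its discontinuities form a Lebesgue null set. Consequently,

$$Kf_n/f_n\to\mu\quad\text{uniformly on }Q_n.\tag{7}$$

The Schur test gives $\|1_{Q_n}K1_{Q_n}\|\le\mu+o(1)$. Since $\mu\le\rho_*$, (6) follows.

*Step 2: the upper bound.* Fix $\varepsilon\in(0,1)$. By Lemma 1, we can choose $M$ such that $H=\{t_0\le M\}$ satisfies $\pi(H^c\mid\theta)\le\varepsilon$ for all $\theta$. The Cauchy–Schwarz inequality gives $\|J1_{H^c}\|^2\le\varepsilon$, and so $\|K-1_HK1_H\|\le2\sqrt\varepsilon$.

Take $D$ from Lemma 2. Let $f\ge0$ be supported in $H$ with $\|f\|=1$, and let $(t,t')$ be a stationary pair, which is exchangeable. If (5) holds both as written and with $t$ and $t'$ interchanged, then $\|t-t'\|_\infty\le2D$. By Cauchy–Schwarz again,

$$E\big[f(t)f(t');\ \|t-t'\|_\infty>2D\big]\le2\big(E[f(t)^2;\ \text{(5) fails}]\big)^{1/2}\le2\sqrt\varepsilon.$$

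Partition $\mathbb R^{r+1}$ by a uniformly shifted grid of cubes of side $\ell=2(r+1)D/\varepsilon$. Two points within distance $2D$ fall in different cubes with probability at most $\varepsilon$. Averaging over the shift therefore gives

$$\langle f,Kf\rangle\le E_{\rm grid}\sum_Q\langle1_Qf,K1_Qf\rangle+\varepsilon+2\sqrt\varepsilon.$$

By Step 1, applied with $M+\ell$ in place of $M$, there is a compact $C$ such that $\|1_QK1_Q\|\le\rho_*+\varepsilon$ for every cube of side $\ell$ that meets $H\setminus C$. As $K$ has a nonnegative kernel, it follows that

$$\|1_{H\setminus C}K1_{H\setminus C}\|\le\rho_*+2\varepsilon+2\sqrt\varepsilon.$$

This operator differs from $1_HK1_H$ by a compact operator. Hence $\rho_{\rm ess}\le\rho_*+2\varepsilon+4\sqrt\varepsilon$, and we let $\varepsilon\to0$.

*Step 3: the lower bound.* Fix a limit chain, a box with Perron pair $(\mu,h)$, and $\varepsilon>0$. Let $x_n=-n$ for type I and $x_n=n$ for type II, and put $f_n(t)=h(t_S-x_n)$. Take $H_S$ from Lemma 4.

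The argument for (7) shows that $Kf_n/f_n\to\mu$ uniformly on $H_S\cap\{f_n>0\}$. Since $f_n\ge0$,

$$\langle f_n,Kf_n\rangle\ge(\mu-o(1))\|1_{H_S}f_n\|^2\ge(\mu-o(1))(1-\varepsilon)\|f_n\|^2.$$

The supports of the $f_n$ have posterior mass tending to zero, so $f_n/\|f_n\|\to0$ weakly. Compact operators therefore send these unit vectors to zero in norm, and $\rho_{\rm ess}\ge(1-\varepsilon)\mu$. Now let $\varepsilon\to0$ and $d\to\infty$. $\square$

**Remark 1.** Proposition 1 remains true when the prior on $\beta$ is a finite mixture of normals. In that case $\pi(\theta\mid\lambda)$ is a mixture of finitely many normal laws, each satisfying (3) and (4) and having the same limits in Lemma 3. The likelihood comparison in the proof of Lemma 4 holds term by term, as does the density bound in Appendix A. This covers the mixture priors in Section 4 of Román and Hobert (2015).

*Proof of Proposition 2.* We treat both types of limit chain. Write $k=\dim\mathcal L$, $\alpha=\sum_{i\in S}\alpha_i$ and $\gamma=(\alpha-k/2)/2$. Positivity of the norm is clear.

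The statistic $T=\sum_ie^{s_i}\|v_i\|^2/2$ is $\mathrm{Gamma}(k/2,1)$ given $s$, and $\mathrm{Gamma}(\alpha,1)$ given $v$. For unit vectors $f(s)$ and $g(v)$,

$$\Big(\int fg\,dm\Big)^2\le\int f^2T^\gamma dm\int g^2T^{-\gamma}dm=\frac{\Gamma(k/2+\gamma)}{\Gamma(k/2)}\cdot\frac{\Gamma(\alpha-\gamma)}{\Gamma(\alpha)}=G(k/2,\alpha).$$

Thus $\|\hat K\|=\|\hat J\|^2\le G(k/2,\alpha)$.

For the last assertion of the proposition, repeat this with $T=e^{s_i}\|v_i\|^2/2$ and $\gamma=a_i/2\geq 0$. Given $v$, $T$ is $\mathrm{Gamma}(\alpha_i,1)$. Given $s$, the vector $e^{s_i/2}v_i$ is centered normal with covariance at most $I$, so $T$ is stochastically no larger than $\mathrm{Gamma}(q_i/2,1)$.

Finally, suppose that $\|v_i\|^2=\kappa_i\|v\|^2$ on $\mathcal L$ for constants $\kappa_i$, as is the case for isotropic $S$ and for type II. Then $T=(\sum_i\kappa_ie^{s_i})\|v\|^2/2$. The two conditional laws of $T$ show that, under the $v$-chain, $x=\log\|v\|^2$ is a random walk. Its increment $U$ is the logarithm of a ratio of independent $\mathrm{Gamma}(k/2,1)$ and $\mathrm{Gamma}(\alpha,1)$ variables.

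The $x$-marginal of $m$ is proportional to $e^{-2\gamma x}dx$, where again $\gamma=(\alpha-k/2)/2$. Under the isometry $f\mapsto F=e^{-\gamma x}f$, the operator of the walk becomes $F\mapsto E[e^{\gamma U}F(\cdot+U)]$ on $L^2(dx)$. This is convolution with a positive measure, so its norm is the total mass $Ee^{\gamma U}=G(k/2,\alpha)$. Hence $\|\hat K\|=\|\hat J\hat J^*\|\ge G(k/2,\alpha)$. $\square$

*Proof of Corollary 1.* There are no type II chains. Since $\mathcal L_{\{0\}}=\{0\}$, every admissible set contains some $i\ge1$, and Proposition 2 gives the upper bound. The set $\{0,1\}$ is admissible if $Z_1\ne0$, and $\{1\}$ is admissible otherwise, so $\rho_*>0$. In the one-way model, $Z_1$ has full column rank, so only $\{0,1\}$ is admissible, and $k_{\{0,1\}}=q$. For balanced data $Z_1^TZ_1$ is a multiple of $I$, so this set is isotropic. $\square$

*Proof of Corollary 2.* Let $\psi'$ be the trigamma function. It is decreasing and satisfies $1/x\le\psi'(x)\le1/x+1/x^2$. For $x,\delta>0$,

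$$-\log G(x,x+\delta)=\int_0^{\delta/2}\!\!\int_0^{\delta/2}\psi'(x+\xi+\xi')\,d\xi\,d\xi'.\tag{8}$$

Thus $G(q_i/2,(q_i-1)/2)$ increases with $q_i$, and the largest type II norm is $\bar G$. For $\bar q\ge3$, (8) gives

$$-\log\bar G\le\frac1{16}\psi'\Big(\frac{\bar q-1}2\Big)\le\frac1{4(\bar q-1)}\le\frac1{2\bar q+2}.$$

For $\bar q=2$ the same final bound holds, because $-\log\bar G=0.1658\ldots<1/6$.

Now let $S$ be admissible and put $j=|S\setminus\{0\}|\ge1$. Then $k_S\le j\bar q$, and

$$\delta:=\alpha_S-\frac{k_S}2=\sum_{i\in S}a_i+\frac12\operatorname{rank}\big((Z_i)_{i\in S}\big)\ge\frac{j+1}2.$$

By Proposition 2, (8) and Jensen's inequality,

$$-\log\rho_S\ge\frac{\delta^2}{2(k_S+\delta)}\ge\frac{(j+1)^2}{8j\bar q+4j+4}\ge\frac1{2\bar q+2}.$$

Therefore $\rho_S\le\bar G$. $\square$

**Remark 2.** The formula for $\delta$ holds for any prior. Together with Proposition 2, it shows that $\rho_*=1$ exactly when some $i\ge1$ has either $c_i=0$, or both $a_i=0$ and $Z_i=0$. Under (A1) and (A2), these are the only ways in which geometric ergodicity can fail.

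## 4 The Exact Rate in Large Samples

Proposition 1 gives $\rho\ge\bar G$ in the setting of Proposition 3, so we need only an upper bound. It comes from the following lemma. That a drift constant can bound the rate of a positive reversible chain, once minorization is strong enough, is an idea of Baxendale (2005).

**Lemma 5.** *Let $\mathcal C\subset\Theta$ have positive posterior mass. Suppose that $\pi(\lambda\mid\theta)\ge\nu(\lambda)\ge0$ for all $\theta\in\mathcal C$, and put $\eta=\int\nu$. If a finite function $V\ge1$ and a constant $\zeta<1$ satisfy*

$$KV(\lambda)\le\zeta V(\lambda)+\eta\,\pi(\mathcal C\mid\lambda)\quad\text{for all }\lambda,\tag{9}$$

*then $\rho\le\zeta$.*

*Proof.* Put $J_0f=Jf-1_{\mathcal C}\int f\nu$. Its kernel lies between $0$ and that of $J$, so
$$J_0^*J_0V\le J^*J_0V\le KV-\eta\,\pi(\mathcal C\mid\cdot)\le\zeta V.$$
The Schur test gives $\|J_0\|^2\le\zeta$. Hence $\langle f,Kf\rangle\le\zeta\|f\|^2$ whenever $\int f\nu=0$.

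By Appendix A, $\rho$ is the norm of $K$ on mean-zero functions. If $\rho>\zeta$, some mean-zero $f$ has $\langle f,Kf\rangle>\zeta\|f\|^2$. The same strict inequality then holds for every nonzero element of $\operatorname{span}\{1,f\}$. One such element has $\nu$-integral zero, which is a contradiction. $\square$

*Proof of Proposition 3.* Write $\tau=N\lambda_0$ and $\Omega=W^TW/N$. Constants $C$ do not depend on $N$ or $\lambda$, and $o(1)$ terms are uniform in $\lambda$ over the region under discussion.

*Step 1: minorization.* Let $\mathcal C=\{\|\theta-\hat\theta\|\le N^{-1/3}\}$, and let $[R_i^-,R_i^+]$ be the range of $R_i$ on $\mathcal C$. Since $\log h_i(t\mid R)$ is concave in $R$, we may take, in the coordinates $t$,

$$\nu=\prod_{i=0}^r\min\{h_i(\cdot\mid R_i^-),\,h_i(\cdot\mid R_i^+)\}.$$

For $i\ge1$, the two endpoints have a common positive limit, so the mass of the $i$th factor tends to one. For $i=0$, the two laws are gamma with shape $a_0+N/2$ and with rates whose ratio is $1+O(N^{-2/3})$. Their Hellinger affinity is $(1-O(N^{-4/3}))^{a_0+N/2}\to1$. Hence $\eta\to1$.

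*Step 2: the normal conditional.* Put $\Lambda=\operatorname{diag}(\Sigma_\beta^{-1},\lambda_1I,\dots,\lambda_rI)$ and $\theta_0=(\mu_\beta,0)$. Given $\lambda$, $\theta$ has covariance $(\tau\Omega+\Lambda)^{-1}\preceq C\tau^{-1}I$. Its mean $\bar\theta$ solves

$$\tau\Omega(\hat\theta-\bar\theta)=\Lambda(\bar\theta-\theta_0).\tag{10}$$

The matrix $(\tau\Omega+\Lambda)^{-1}\tau\Omega$ is a contraction in the norm defined by $\Omega$, so $\|\bar\theta\|\le C$. Since $E[\tau^{-1}\mid\theta]\le C(1+\|\theta-\hat\theta\|^2)/N$, we get

$$K(N^{0.9}/\tau)\le CN^{-0.1}(1+\tau^{-1}).\tag{11}$$

Equation (10) also gives $\|\bar\theta-\hat\theta\|\le C(1+\sum_{i\ge1}\lambda_i)/\tau$. Hence

$$\pi(\mathcal C\mid\lambda)=1-o(1)\quad\text{on }\mathcal B=\big\{\tau\ge N^{0.7},\ \max\nolimits_{i\ge1}\lambda_i\le N^{0.3}\big\}.\tag{12}$$

Now let $\tau\ge N^{0.7}$, and put $\tilde\Omega_i=Z_i^T(I-P_X)Z_i/N$. Eliminating $\beta$ from (10) and using the orthogonality condition, we find that
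$$(\tilde\Omega_i+\lambda_i\tau^{-1}I)\,\bar u_i=\tilde\Omega_i\hat u_i+o(1).$$
The right side has a nonzero limit and $\tilde\Omega_i$ has a positive definite limit. So, for large $N$,

$$C^{-1}\le(1+\lambda_i/\tau)\|\bar u_i\|\le C.\tag{13}$$

A normal variable $x$ with mean $\bar x\ne0$ has density at most $C/|\bar x|$ on $\{|x|\le|\bar x|/2\}$. Hence $E|x|^{-\gamma}\le C_\gamma|\bar x|^{-\gamma}$ for $0<\gamma<1$. Applying this to the component of $u_i$ along $\bar u_i$ gives

$$E[R_i^{-\gamma/2}\mid\lambda]\le C(1+\lambda_i/\tau)^{\gamma}\qquad\big(\gamma\in\{\tfrac12,\tfrac23\},\ \tau\ge N^{0.7}\big).\tag{14}$$

*Step 3: a sharp moment bound.* Let $g$ be the prior density of $\sigma_i$, rescaled so that $g(0)=1$. In each of our families, $1-C(\sigma\wedge1)\le g(\sigma)\le1$. With $x\sim\mathrm{Gamma}((q_i-1)/2,1)$, formula (2) gives

$$E[\lambda_i^{1/4}\mid R]=R^{-1/4}\,\frac{E[x^{1/4}g(\sqrt{R/x})]}{E[g(\sqrt{R/x})]}.$$

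The numerator is at most $A_i=\Gamma(q_i/2-1/4)/\Gamma(q_i/2-1/2)$. The denominator is at least $1-CR^{1/3}$, because $\sigma\wedge1\le\sigma^{2/3}$ and $Ex^{-1/3}<\infty$. Using Lemma 1 when $R$ is not small, we obtain

$$E[\lambda_i^{1/4}\mid R]\le A_iR^{-1/4}+C(R\wedge1)^{1/12}.\tag{15}$$

By (4), $u_i$ is the sum of a $\mathrm N(0,(\lambda_i+C\tau)^{-1}I)$ vector and an independent vector. Shifting an isotropic centered normal vector stochastically increases its norm. Therefore
$$E[R_i^{-1/4}\mid\lambda]\le\frac{\Gamma(q_i/2-1/4)}{\Gamma(q_i/2)}(\lambda_i+C\tau)^{1/4}.$$
The product of this gamma ratio with $A_i$ is $G(q_i/2,(q_i-1)/2)\le\bar G$. So, for all $\lambda$,

$$K\lambda_i^{1/4}\le\bar G(\lambda_i+C\tau)^{1/4}+CE[(R_i\wedge1)^{1/12}\mid\lambda].\tag{16}$$

*Step 4: the drift.* For a constant $\kappa$ to be chosen, put

$$F_i=(\lambda_i^{1/4}-\kappa)^+,\qquad V=1+\sum_{i=1}^rF_i+N^{0.9}/\tau.$$

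We verify (9) with $\zeta=\bar G$ for large $N$. Suppose first that $\tau\ge N^{0.7}$. For each $i\ge1$ there are three cases.

(a) *$\lambda_i\le N^{0.3}$.* Lemma 1 gives $E[\lambda_i^{1/3}\mid R]\le C(1+R^{-1/3})$, so $K\lambda_i^{1/3}\le C$ by (14). Since $F_i\le\kappa^{-1/3}\lambda_i^{1/3}$, we can fix $\kappa$ so large that $KF_i\le\bar G/(2r)$ and $(1-\bar G)\kappa\ge3$.

(b) *$N^{0.3}<\lambda_i\le\tau^{3/2}$.* By (14) and (15), $KF_i\le C(1+\lambda_i/\tau)^{1/2}=o(\lambda_i^{1/4})$. Hence $KF_i\le\bar GF_i-2$.

(c) *$\lambda_i>\tau^{3/2}$.* By (4) and (13), $R_i\to0$ in probability. By Lemma 1, the next value of $\lambda_i$ then tends to infinity in probability. Also, $(\lambda_i+C\tau)^{1/4}\le\lambda_i^{1/4}+C\tau^{-1/8}$. Writing $F_i=\lambda_i^{1/4}-\kappa+(\kappa-\lambda_i^{1/4})^+$ and using (16), we get

$$KF_i\le\bar G\lambda_i^{1/4}-\kappa+o(1)=\bar GF_i-(1-\bar G)\kappa+o(1)\le\bar GF_i-2.$$

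On $\mathcal B$, case (a) and (11) give $KV\le1+\bar G/2+o(1)$. This implies (9), by (12) and Step 1. If $\tau\ge N^{0.7}$ but $\lambda\notin\mathcal B$, then some index falls under (b) or (c), and
$$KV\le1+\bar G/2+o(1)+\bar G\sum_iF_i-2\le\bar GV.$$

Finally, let $\tau<N^{0.7}$, so that $N^{0.9}/\tau\ge N^{0.2}$. By (11) and (16),

$$KV\le\bar G\sum_iF_i+CN^{0.175}+CN^{-0.1}/\tau\le\bar GV.$$

Lemma 5 now yields $\rho\le\bar G$. $\square$

**Remark 3.** If all the precisions have gamma priors, the same assumptions on the data give $\rho\to0$. Indeed, (11) and (12) still hold, $\eta\to1$, and $V=1+N^{-0.1}\sum_{i\ge1}\lambda_i+N^{0.9}/\tau$ satisfies $KV\le1+CN^{-0.1}(1+\tau^{-1})$. Since $V\ge N^{0.2}$ off $\mathcal B$, (9) holds with any fixed $\zeta>0$ once $N$ is large. The slow rate $\bar G$ is thus caused entirely by the prior.

# Appendices

## A How Does the Spectrum Determine the Rate and the Drift Constant?

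The arguments below follow Roberts and Rosenthal (1997) and Wu (2004). We include them because we need statements that hold at every starting point.

*Local compactness.* Put $\phi_i=(\log w_i)'+q_i/2$. The logarithmic derivative of $h_i(\cdot\mid R)$ is at most $\phi_i$. Integrating the density over $[t-1,t]$ therefore gives $h_i(t\mid R)\le\exp(\max_{[t-1,t]}\phi_i^+)$ for all $R$. For compact $C\subset\mathbb R^{r+1}$, the squared Hilbert–Schmidt norm of $J1_C$ is thus
$$\int_C\int\pi(t\mid\theta)\pi(\theta\mid t)\,d\theta\,dt<\infty.$$
So $1_CK$ is compact.

Next, define

$$\chi(\theta)^2=\int\frac{\pi(\lambda\mid\theta)^2}{\pi(\lambda)}\,d\lambda=\frac1{\pi(\theta)}\int\pi(\theta\mid\lambda)\pi(\lambda\mid\theta)\,d\lambda.$$

The normal density $\pi(\theta\mid\lambda)$ is at most $C(1+\sum_i\lambda_i)^{(p+q)/2}$. By (2), the moments of $\pi(\lambda\mid\theta)$ are locally bounded on $\Theta$, and $\pi(\theta)$ is positive and continuous there. Hence $\chi$ is locally bounded. It follows that $1_CJ$ is Hilbert–Schmidt, and $1_CP$ is compact, for compact $C\subset\Theta$. Also, $|Pf(\theta)|\le\chi(\theta)\|f\|$ for every $\theta$.

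*Part 2 of Proposition 1.* Let $\rho_0$ be the common norm of $K$ and $P$ on mean-zero functions. Starting from $\theta$, the total variation distance after $n\ge1$ steps equals that of $\lambda^{(n)}$, and is at most $\chi(\theta)\rho_0^{n-1}$. So $\rho\le\rho_0$.

Conversely, suppose that the distance is at most $M(\theta)\zeta^n$. If $f$ is bounded and supported in a sublevel set of $M$, then $\langle f-\pi f,P^n(f-\pi f)\rangle=O(\zeta^n)$. The spectral measure of $f-\pi f$ is therefore carried by $[0,\zeta]$. Such $f$ are dense, so $\rho_0\le\zeta$. Hence $\rho=\rho_0\ge\rho_{\rm ess}$.

If this inequality is strict, then $\rho$ is an isolated eigenvalue of finite multiplicity. It is less than one, because a stationary pair $(t,t')$ has a positive density, so that $Kf=f$ forces $f$ to be constant.

*Part 3 of Proposition 1.* Suppose that (1) holds. The Schur test bounds the norm of $P$ restricted to $\{V>b\}$ by $\zeta+L/b$. This restriction differs from $P$ by a compact operator. Letting $b\to\infty$ gives $\rho_{\rm ess}\le\zeta$.

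Conversely, let $\zeta>\rho_{\rm ess}$. Write $P$ as a compact operator plus an operator of norm less than $\zeta$. As compact sets $C$ exhaust $\Theta$, $1_{C^c}\to0$ strongly. So we can choose $C$ such that $T=1_{C^c}P1_{C^c}$ has norm less than $\zeta$.

Take an exhaustion of $\Theta$ by compact sets $C_n$, each in the interior of the next, with $\pi(C_n^c)\le2^{-n}$. Then $g=1+\sum_n1_{C_n^c}$ is locally bounded, lies in $L^2(\pi)$ and has relatively compact sublevel sets. Define pointwise

$$V=\sum_{n\ge0}\zeta^{-n}T^ng.$$

Then $V\in L^2(\pi)$, $V\ge g$ and $V=g+\zeta^{-1}TV$. Since $PV\le\chi\|V\|$, the function $V$ is finite everywhere and $PV$ is bounded on $C$. Off $C$ we have $PV=TV+P(1_Cg)\le\zeta V+\sup_Cg$. This proves (1). $\square$

## B Preliminary Results

### B.1 Proof of Lemma 1

The logarithmic derivative of $h_i(\cdot\mid R)$ is $\phi_i(t)-Re^t$. The function $\phi_i$ is continuous, with limits $q_i/2+a_i\ge1/2$ at $-\infty$ and $q_i/2-c_i$ at $+\infty$. We use the following fact and its mirror image.

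$(\dagger)$ If a probability density $f$ satisfies $(\log f)'\ge\gamma>0$ on $(x_0,x]$, then it gives mass at most $e^{-\gamma D}$ to $(x_0,x-D]$.

This holds because $f(t)\le e^{-\gamma D}f(t+D)$ on the latter interval.

For large $C$, the logarithmic derivative is at least $1/8$ when $t\le-\log(R\vee1)-C$, and at most $-1$ when $t\ge-\log(R\wedge1)+C$. For $i=0$, (A2) makes it at most $-1$ for all $t\ge C$ and all $\theta$. Part 1 follows from $(\dagger)$.

For part 2, let $f_R$ be the density of $s=t_i+\log R$. Its logarithmic derivative $\phi_i(s-\log R)-e^s$ tends to $\alpha-e^s$ locally uniformly. If $\alpha=\pm\infty$, then $(\dagger)$ shows that the mass of each bounded interval tends to zero. If $\alpha$ is finite, then

$$f_R(s)/f_R(0)\to\exp(\alpha s-e^s+1)\quad\text{locally uniformly.}$$

When $\alpha\le0$ the limit is not integrable, so Fatou's lemma gives $f_R(0)\to0$, and vague convergence to zero follows. When $0<\alpha<\infty$, it remains only to check tightness.

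As $R\to\infty$, part 1 controls the left tail. The right tail is controlled by $(\dagger)$, because $\phi_i$ is bounded above.

As $R\to0$, part 1 controls the right tail. For the left tail, choose $x_0$ with $\phi_i\ge\alpha/2$ on $[x_0,\infty)$. Then $\int w_i(t)e^{q_it/2}dt=\infty$, so the normalizing constant in (2) diverges and $\Pr(t_i\le x_0\mid R)\to0$. On $(x_0,\,-\log R+\log(\alpha/4)]$ the logarithmic derivative is at least $\alpha/4$, and $(\dagger)$ applies. $\square$

### B.2 Proof of Lemma 2

By (3), $E[2\lambda_iR_i\mid\lambda]\le q_i+e^M\|\tilde y\|^2$. So, with probability as close to one as we wish, $R_i\vee1\le Ce^{-(t_i\wedge0)}$. Lemma 1 then gives the lower bound in (5).

For $i\ge1$, (4) shows that the first coordinate of $u_i$ has variance at least $C^{-1}e^{-(t_i\vee0)}$. A normal variable lies within $\delta$ standard deviations of zero with probability at most $\delta$. So, again with high probability and for a larger $C$, $R_i\wedge1\ge C^{-1}e^{-(t_i\vee0)}$. Lemma 1 gives the upper bound in (5) for $i\ge1$, and its last inequality gives that bound for $i=0$. $\square$

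### B.3 Proof of Lemma 3

Put $\delta=e^{x_n}$. We first find the limit law of $\delta^{1/2}v_S$.

In case (II), $\lambda_i\to\infty$ while $\lambda_0$ is bounded. The mean in (3) has norm at most $\lambda_i^{-1/2}\lambda_0\|Z_i\|\|\tilde y\|\to0$. Together with (4), this shows that $\delta^{1/2}v_i$ converges in law to $\mathrm N(0,e^{-s_i}I)$.

In case (I), put $B=\delta^{1/2}B_S$ and $\Delta=\delta\Xi-BB^T$. Then $\Delta\succeq0$ and $\Delta\to0$. The matrix $B$ converges to $B_\infty=(e^{-s_i/2}Z_i)_{i\in S}$, which has the same rank. So the nonzero singular values of $B$ stay away from zero, and the projection $\Pi$ onto its row space converges to the corresponding projection $\Pi_\infty$.

The covariance in (3) is $I-B^T(BB^T+\Delta)^{-1}B$. Since

$$B^T(BB^T+\|\Delta\|I)^{-1}B\preceq B^T(BB^T+\Delta)^{-1}B\preceq\Pi,$$

it converges to $I-\Pi_\infty$.

The mean in (3) is $B^Tz$, where $z=\delta^{1/2}(BB^T+\Delta)^{-1}\tilde y$. We have $z^T\Delta z\le\tilde y^T\Xi^{-1}\tilde y\le e^M\|\tilde y\|^2$, so $\|\Delta z\|^2\le\|\Delta\|\,z^T\Delta z\to0$. Hence $BB^Tz=\delta^{1/2}\tilde y-\Delta z\to0$. As $B^Tz$ lies in the row space of $B$, it too tends to zero.

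Thus the vector in (3) converges to a standard normal vector on $\ker B_\infty$. Equivalently, $\delta^{1/2}v_S$ converges to the normal law on $\mathcal L_S$ with density proportional to $\exp(-\sum_ie^{s_i}\|v_i\|^2/2)$.

In either case, write

$$t_i'-x_n=\log(R_i\lambda_i')-\log(\delta R_i).$$

Suppose that block $i$ of the limiting normal vector is not identically zero. Then $\delta R_i$ has an almost surely positive limit in law. So, in probability, $R_i\to\infty$ in case (I) and $R_i\to0$ in case (II). The $\lambda_i'$ are independent given $\theta$. Part 2 of Lemma 1 therefore gives weak convergence to $\hat K(s,\cdot)$ when the limit chain exists. It gives vague convergence to zero when the exponent $\alpha$ of such a block lies outside $(0,\infty)$.

The remaining possibility is that some block vanishes identically in case (I). Then $\delta R_i\to0$ in probability, and part 1 of Lemma 1 gives $t_i'-x_n\ge-\log(\delta R_i\vee\delta)-O_p(1)\to\infty$. $\square$

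### B.4 Proof of Lemma 4

Choose $M_1\ge0$ with $\Pr(t_0>M_1\mid\theta)\le\varepsilon/2$ for all $\theta$. Then $E[f^2;\,t_0>M_1]\le\varepsilon\|f\|^2/2$. This is trivial if $0\in S$. Otherwise it follows because $t_0$ and $t_S$ are independent given $\theta$.

The posterior density of $t$ is proportional to

$$\prod_iw_i(t_i)\cdot\det(\Xi)^{-1/2}\exp(-\tilde y^T\Xi^{-1}\tilde y/2).$$

The determinant factor is nondecreasing in each $t_j$. On $\{t_0\le M_1\}$, the exponential factor lies between $C^{-1}:=\exp(-e^{M_1}\|\tilde y\|^2/2)$ and $1$.

Fix $j\notin S$ and condition on all the other coordinates, with $t_0\le M_1$ if $j\ne0$. Comparing $t_j<-M$ with $t_j\in[-1,0]$ shows that, for $M\ge1$,

$$\Pr(t_j<-M\mid t_{-j})\le C\int_{-\infty}^{-M}w_j\Big/\int_{-1}^0w_j.$$

For large $M\ge M_1$, this is at most $\varepsilon/(2r+2)$. Since $f$ does not depend on $t_j$, summing over $j\notin S$ completes the proof. $\square$
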